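# The price of resetting a gradient filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter-trust-region algorithm of Gould, Sainvitu and Toint empties its gradient filter whenever it accepts a step computed from a nonconvex model. We determine what this reset costs, in fixed dimension $n\ge2$, for functions that are bounded below and have a Lipschitz gradient. With bounded model Hessians, the worst-case number of iterations needed to bring the gradient norm below $\epsilon$ has exact order $\epsilon^{-4}\log^n(1/\epsilon)$ if dominated filter entries are discarded, and $\epsilon^{-4}\log(1/\epsilon)$ if they are kept. Both orders are attained with exact Hessians and exactly solved subproblems. If the model Hessians may grow like a nondecreasing sequence $b_k$, arbitrarily small gradients are guaranteed if and only if $\sum b_k^{-2}=\infty$, whereas classical trust-region methods only need $\sum b_k^{-1}=\infty$. The PSB update meets the new condition. A safeguarded SR1 update, applied at all trial points, can fail along an unbounded sequence of iterates. Resetting only at record values of the objective restores the classical condition and the exponent 2.

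## 1 Introduction

Filters were proposed by Fletcher and Leyffer [8] as a substitute for penalty functions, and were given a multidimensional form for nonlinear equations in [9]. Gould, Sainvitu and Toint [10] carried the idea to unconstrained minimization. Their algorithm may accept a point that raises the objective, as long as its gradient is not dominated by a stored one. To keep the stored gradients from obstructing an escape from a saddle point, it empties the filter each time a step from a nonconvex model is accepted. Later work tested the algorithm with approximate derivatives [15] and designed variants with stronger limit-point properties [7]. We know of no complexity bound for it, nor of any study of the reset. What does the reset cost?

The benchmark is the monotone trust-region method. With bounded model Hessians it needs $O(\epsilon^{-2})$ iterations [11], and this order is sharp [2, 3]. Powell [13] proved that it still produces arbitrarily small gradients when the model Hessians grow linearly. More generally, it suffices that they have a nondecreasing bound $b_k$ with $\sum1/b_k=\infty$ (see [16], and [14] for a recent treatment). Growth like $k^p$, $p<1$, gives the sharp order $\epsilon^{-2/(1-p)}$ [6].

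We show that the reset squares both the complexity and the terms of the series. The filter can undo all the descent achieved since the last reset, after which one short nonconvex step provides a fresh filter. The table summarizes our results for functions bounded below with Lipschitz gradient, in fixed dimension $n\ge2$. Here $\nu=n$ if dominated entries are removed from the filter and $\nu=1$ if they are kept.

| | iterations, bounded model Hessians | growth condition |
|---|---|---|
| monotone method (known) | $\Theta(\epsilon^{-2})$ | $\sum b_k^{-1}=\infty$ |
| algorithm of [10] | $\Theta(\epsilon^{-4}\log^\nu(1/\epsilon))$ | $\sum b_k^{-2}=\infty$ |
| reset at record values only | $\Theta(\epsilon^{-2}\log^\nu(1/\epsilon))$ | $\sum b_k^{-1}=\infty$ |

In particular, the algorithm of [10] does not inherit Powell's theorem, and we show that this can be observed with a standard quasi-Newton formula.

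Section 2 recalls the algorithm and states the modification. Upper bounds are proved in Section 3, matching examples are constructed in Section 4, and Section 5 concludes.

## 2 The problem and the algorithm

We wish to minimize $f:\mathbb R^n\to\mathbb R$. We write $g(x)=\nabla f(x)$ and $g_k=g(x_k)$, and $e_j$ is the $j$-th coordinate vector. Norms are Euclidean unless indicated otherwise.

### 2.1 The trial point

Iteration $k$ uses a radius $\Delta_k$ and a model

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks$$

with $H_k$ symmetric. Let $\beta_k=1+\|H_k\|$ and $\tau_k=\min[0,\lambda_{\min}(H_k)]$. The trial point $x_k^+=x_k+s_k$ must satisfy

$$\delta_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm mdc}\max\left[\|g_k\|\min\left[\frac{\|g_k\|}{\beta_k},\Delta_k\right],\ |\tau_k|\min[\tau_k^2,\Delta_k^2]\right]\tag{2.1}$$

for a constant $\kappa_{\rm mdc}\in(0,1)$. Only some iterations impose $\|s_k\|\le\Delta_k$.

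We call a step *exact* if it globally minimizes the model, subject to this bound when it is imposed. Exact steps satisfy (2.1) for $\kappa_{\rm mdc}\le\frac12$ [4, Chapter 6]. Recall from [12] that a step with $\|s\|\le\Delta_k$ minimizes the model in the trust region if and only if

$$(H_k+\lambda I)s=-g_k,\qquad H_k+\lambda I\succeq0,\qquad\lambda(\Delta_k-\|s\|)=0\tag{2.2}$$

for some $\lambda\ge0$. The minimizer is unique if $H_k+\lambda I\succ0$.

### 2.2 The filter and its reset

The filter $\mathcal F$ is a list of earlier gradients. Fix $\gamma_g\in(0,1/\sqrt n)$. We say that a vector $v$ *passes* an entry $w$ if

$$|v_j|\le|w_j|-\gamma_g\|w\|\quad\text{for some }j,\tag{2.3}$$

and that $v$ is *acceptable* if it passes every entry. When $v$ is added to $\mathcal F$, one may *prune* the filter by deleting each $w$ with $|w_j|>|v_j|$ for all $j$, as suggested in [10]. We treat both conventions, and set $\nu=n$ if the filter is always pruned and $\nu=1$ if it never is.

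**Algorithm 2.1 (Gould, Sainvitu and Toint)**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, a *ceiling* $f_{\sup}\ge f(x_0)$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $\mathcal F=\emptyset$ and $k=0$.

**Step 1: Trial point.** Compute $s_k$ satisfying (2.1). Impose $\|s_k\|\le\Delta_k$ if $\tau_k<0$ or if the previous iteration was unsuccessful. Set $\rho_k=(f(x_k)-f(x_k^+))/\delta_k$.

**Step 2: Acceptance.** Use the first case that applies.

- *Descent iteration.* If $\rho_k\ge\eta_1$ and $\|s_k\|\le\Delta_k$, set $x_{k+1}=x_k^+$. If also $\tau_k<0$, set $f_{\sup}=f(x_{k+1})$ and *reset* the filter to $\mathcal F=\emptyset$.
- *Filter iteration.* If $\tau_k=0$, $f(x_k^+)\le f_{\sup}$ and $g(x_k^+)$ is acceptable, set $x_{k+1}=x_k^+$ and add $g(x_k^+)$ to $\mathcal F$.
- *Unsuccessful iteration.* Set $x_{k+1}=x_k$.

**Step 3: Radius.** If $\|s_k\|>\Delta_k$, set $\Delta_{k+1}=\Delta_k$. Otherwise choose

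$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[\gamma_1,\gamma_2]&\text{if }\rho_k<\eta_1,\\ [\gamma_2,1]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [1,\gamma_3]&\text{if }\rho_k\ge\eta_2.\end{cases}\tag{2.4}$$

Increase $k$ by one and return to Step 1.

The ceiling never increases, and $f(x_k)\le f_{\sup}$ at all times. A descent iteration therefore never violates the ceiling, so the statement above is Algorithm 2.1 of [10] with its cases regrouped.

Our modification concerns only the reset.

**Algorithm 2.2.** Proceed as in Algorithm 2.1, including the update of $f_{\sup}$, but carry out the reset only if $f(x_{k+1})\le\min_{i\le k}f(x_i)$.

## 3 Global convergence and complexity

We make the following assumptions.

**A1** The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$, with constant $L$.

**A2** $f(x)\ge f_{\rm low}$ for all $x$.

**A3** $\beta_k\le b_k$ for all $k$, where $\{b_k\}$ is nondecreasing.

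Let $\Phi$ be the initial ceiling minus $f_{\rm low}$. Then A1 and A2 give

$$f_{\rm low}\le f(x_k)\le f_{\rm low}+\Phi,\qquad\|g_k\|\le\kappa_g\stackrel{\rm def}{=}\sqrt{2L\Phi}.\tag{3.1}$$

For $\epsilon\in(0,\frac13]$ define

$$K_\epsilon=\inf\{k\mid\|g_k\|\le\epsilon\},\qquad\Lambda_\epsilon=\log^\nu(1/\epsilon).$$

Only iterations $k<K_\epsilon$ are considered in this section, and $K_\epsilon=\infty$ is allowed. Among them, $\mathcal D$ is the set of descent iterations, $\mathcal A$ that of filter iterations, $\mathcal S=\mathcal D\cup\mathcal A$ that of successful iterations, and $\mathcal R\subseteq\mathcal D$ that of resets. Cutting the sequence of iterations after each reset divides it into *episodes*.

The symbol $\kappa$ denotes positive constants that depend only on $n$, $L$, $\Phi$ and the parameters of the algorithm. The next three lemmas hold for both algorithms.

### 3.1 Counting iterations

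We first bound the number of times the filter can be used between resets.

**Lemma 3.1** *Suppose that A1 and A2 hold. Then there is $M\le\kappa\Lambda_\epsilon$ such that no episode contains more than $M$ filter iterations.*

**Proof.** Let $w^1,w^2,\dots$ be the componentwise absolute values of the gradients added during an episode, omitting $g_{K_\epsilon}$ if it is one of them. Then $\epsilon<\|w^i\|\le\kappa_g$. We use the fact that a cube of side $a$ contains at most $(1+a/d)^n$ points whose mutual $\ell_\infty$ distances exceed $d$.

Without pruning, (2.3) gives $\|w^i-w^l\|_\infty\ge\gamma_g\|w^i\|$ for $i<l$. A shell $t<\|w\|\le2t$ thus contains at most $(1+2/\gamma_g)^n$ of the vectors, and $\kappa\log(1/\epsilon)$ shells cover them all.

With pruning, let $i<l$. When $w^l$ is tested, the filter contains an entry $w$ with $\|w\|>\epsilon$ and $|w_j|\le w_j^i$ for all $j$. Since $\|w\|\ge\frac12(|w_j|+\epsilon)$, (2.3) yields an index $j$ such that

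$$w^l_j+\epsilon\le(1-\tfrac12\gamma_g)(|w_j|+\epsilon)\le(1-\tfrac12\gamma_g)(w_j^i+\epsilon).$$

The points $(\log(w^i_j+\epsilon))_{j=1}^n$ therefore have mutual $\ell_\infty$ distances exceeding $\frac12\gamma_g$. They lie in a cube of side $\log(1+\kappa_g/\epsilon)$, which gives the bound. □

The next estimate is classical [4, 13].

**Lemma 3.2** *Suppose that A1–A3 hold. Then there are constants $\kappa_\Delta,\kappa_d>0$, independent of $\epsilon$ and $\{b_k\}$, such that $\min[\Delta_k,\Delta_{k+1}]\ge\kappa_\Delta\epsilon/b_k$ for $k<K_\epsilon$, and*

$$f(x_k)-f(x_{k+1})\ge\frac{\kappa_d\epsilon^2}{b_k}\quad(k\in\mathcal D),\qquad\qquad\sum_{k\in\mathcal R}\frac1{b_k}\le\frac{\Phi}{\kappa_d\epsilon^2}.\tag{3.2}$$

**Proof.** Let $\sigma=\kappa_{\rm mdc}(1-\eta_2)/(L+1)$. If $\|s_k\|\le\Delta_k\le\sigma\epsilon/b_k$, then $\delta_k\ge\kappa_{\rm mdc}\epsilon\Delta_k$ and

$$|f(x_k^+)-m_k(x_k^+)|\le(L+1)b_k\Delta_k^2\le(1-\eta_2)\delta_k,$$

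so that $\rho_k\ge\eta_2$. The radius can thus decrease only when $\Delta_k>\sigma\epsilon/b_k$. The bound on the radii follows by induction, with $\kappa_\Delta=\min[\Delta_0,\gamma_1\sigma]$.

Substituting this bound in (2.1) gives the first part of (3.2), with $\kappa_d=\eta_1\kappa_{\rm mdc}\kappa_\Delta$. A reset at iteration $k$ lowers the ceiling by at least $f(x_k)-f(x_{k+1})$, and the ceiling falls by at most $\Phi$ in total. This gives the second part. □

Unsuccessful iterations are handled by a quantitative form of Powell's counting argument [13].

**Lemma 3.3** *Suppose that A1–A3 hold, and let $p\in\{1,2\}$. Then*

$$\sum_{k<K_\epsilon}b_k^{-p}\le\kappa\Big(\log(1/\epsilon)+\sum_{k\in\mathcal S}b_k^{-p}\Big).$$

**Proof.** Among iterations $0,\dots,k$, let $S_k$ count the successful ones and $U_k$ the unsuccessful ones whose step lies in the trust region. Any other unsuccessful iteration is the first iteration or follows a successful one. Hence $k+1\le2S_k+U_k+1$.

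The iterations counted by $U_k$ have $\rho_i<\eta_1$, so that

$$\kappa_\Delta\epsilon/b_k\le\Delta_{k+1}\le\Delta_0\gamma_3^{S_k}\gamma_2^{U_k}.$$

Taking logarithms and setting $b_{-1}=1$, we obtain, for every $k<K_\epsilon$,

$$\sum_{i=0}^k1\le\kappa\sum_{i=0}^k\Big(\mathbf 1_{i\in\mathcal S}+\mathbf 1_{i=0}\log\frac1\epsilon+\log\frac{b_i}{b_{i-1}}\Big).$$

By summation by parts, these inequalities persist when the $i$-th terms are multiplied by the nonincreasing weights $b_i^{-p}\in(0,1]$. Finally,

$$\sum_ib_i^{-p}\log(b_i/b_{i-1})\le\int_1^\infty t^{-p-1}\,dt\le1.\qquad\square$$

### 3.2 The effect of the reset

**Theorem 3.4** *Suppose that A1–A3 hold. Then Algorithm 2.1 satisfies*

$$\sum_{k<K_\epsilon}\frac1{b_k^2}\le\kappa\,\epsilon^{-4}\Lambda_\epsilon.\tag{3.3}$$

**Proof.** The filter iterations cut an episode $\mathcal E$ into at most $M+1$ stretches. On each stretch, $f(x_k)$ is nonincreasing and falls by at most $\Phi$. By (3.2),

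$$\sum_{k\in\mathcal E\cap\mathcal S}\frac1{b_k}\le Q\stackrel{\rm def}{=}M+\frac{(M+1)\Phi}{\kappa_d\epsilon^2}.$$

We have $b_k\ge1$ in the first episode, and $b_k\ge b_{\bar k}$ in the episode that follows a reset $\bar k$. Hence

$$\sum_{k\in\mathcal S}\frac1{b_k^2}\le Q\Big(1+\sum_{\bar k\in\mathcal R}\frac1{b_{\bar k}}\Big)\le Q\Big(1+\frac\Phi{\kappa_d\epsilon^2}\Big).$$

Lemmas 3.1 and 3.3 complete the proof. □

To discuss quasi-Newton models, let $y_k=g(x_k^+)-g_k$ and $r_k=y_k-H_ks_k$. The Powell symmetric Broyden (PSB) update is

$$H_{k+1}=H_k+\frac{r_ks_k^T+s_kr_k^T}{\|s_k\|^2}-\frac{r_k^Ts_k}{\|s_k\|^4}s_ks_k^T.$$

**Corollary 3.5** *Suppose that A1–A3 hold for Algorithm 2.1.*

1. *If $\{b_k\}$ is bounded, then $K_\epsilon=O(\epsilon^{-4}\Lambda_\epsilon)$.*
2. *If $\sum b_k^{-2}=\infty$, then $\inf_k\|g_k\|=0$.*
3. *If each $H_{k+1}$ is either $H_k$ or its PSB update, then $\inf_k\|g_k\|=0$.*

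**Proof.** The first two statements follow from (3.3). For the third, put $\hat s=s_k/\|s_k\|$, $\hat y=y_k/\|s_k\|$ and $P=I-\hat s\hat s^T$. The projection form of the update (see [5]) is

$$H_{k+1}=PH_kP+\hat y\hat s^T+\hat s(P\hat y)^T.$$

The three terms are orthogonal in the Frobenius inner product, and $\|\hat y\|\le L$. Thus $\|H_k\|_F^2\le\|H_0\|_F^2+2L^2k$, and the second statement applies with $b_k=1+(\|H_0\|_F^2+2L^2k)^{1/2}$. □

Under the modified reset, the descent made during an episode is reflected in the next ceiling. This removes the square.

**Theorem 3.6** *Suppose that A1–A3 hold. Then Algorithm 2.2 satisfies*

$$\sum_{k<K_\epsilon}\frac1{b_k}\le\kappa\,\epsilon^{-2}\Lambda_\epsilon.\tag{3.4}$$

*In particular, $\inf_k\|g_k\|=0$ if $\sum1/b_k=\infty$.*

**Proof.** For a given episode, let $c$ be the ceiling at its start and $c'$ the ceiling after its closing reset. Put $c'=f_{\rm low}$ if there is no closing reset. By the modified rule, all iterates of the episode have objective values in $[c',c]$. Its descent iterations therefore lower $f$ by at most $(M+1)(c-c')$ in total.

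The differences $c-c'$ sum to at most $\Phi$, and (3.2) gives

$$\sum_{k\in\mathcal D}\frac1{b_k}\le\frac{(M+1)\Phi}{\kappa_d\epsilon^2},\qquad\sum_{k\in\mathcal A}\frac1{b_k}\le M\Big(1+\sum_{\bar k\in\mathcal R}\frac1{b_{\bar k}}\Big)\le M\Big(1+\frac\Phi{\kappa_d\epsilon^2}\Big).$$

Now apply Lemmas 3.1 and 3.3. □

The two algorithms coincide if every model is convex, so (3.4) then holds for Algorithm 2.1 as well. Note also that Theorems 3.4 and 3.6 use only bounds of the form (3.1) and the Lipschitz property within unit distance of the iterates. They remain valid if A1 and A2 are replaced, as in [10], by the assumption that $f$ is $C^2$ and the iterates are bounded.

## 4 Sharpness of the bounds

In this section $\kappa_{\rm mdc}\le\frac12$. Following Cartis, Gould and Toint [2], we prescribe Taylor data along a run, use one variable to keep the points apart, and then interpolate. The alternation of descent steps with uphill filter steps already appears in [10, Example 3.1].

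**Lemma 4.1** *Let $\{z_i\}\subset\mathbb R^n$ have mutual distances at least $d>0$. Let the scalars $\phi_i$, vectors $v_i$ and symmetric matrices $V_i$ be bounded in norm by $C$. Then some $f\in C^\infty(\mathbb R^n)$ has value $\phi_i$, gradient $v_i$ and Hessian $V_i$ at each $z_i$. Its derivatives of each order, including order zero, are bounded in terms of that order, $n$, $d$ and $C$.*

**Proof.** Take a smooth $\chi$ that equals one near the origin and vanishes outside the ball of radius $\frac13$. Set

$$f(x)=\sum_i\chi\Big(\frac{x-z_i}d\Big)\Big[\phi_i+v_i^T(x-z_i)+\tfrac12(x-z_i)^TV_i(x-z_i)\Big].$$

The terms have separated supports, and the claims follow. □

### 4.1 Slow convergence

We first show that Lemma 3.1 has the right order. Pruning matters because the margin in (2.3) is proportional to $\|w\|$. A dominating entry has a smaller margin, and may admit vectors that the deleted entry excluded.

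**Lemma 4.2** *For all small $\epsilon$ there are nonnegative vectors $w^1,\dots,w^N$ with $N\ge\Lambda_\epsilon/\kappa$, $2\epsilon\le\|w^i\|\le\sqrt{n\epsilon}$ and $w^N=2\epsilon e_1$, such that each is acceptable once its predecessors have been added to an initially empty filter. Here $\kappa$ depends only on $n$ and $\gamma_g$.*

**Proof.** Let $\theta=\frac12(1-\gamma_g\sqrt n)$ and $a_i=\theta^i\sqrt\epsilon$. Let $R$ be the largest integer with $a_{nR+1}\ge2\epsilon$, so that $R\ge\log(1/\epsilon)/\kappa$ for small $\epsilon$. Since $\|w\|\le\sqrt n\|w\|_\infty$, for nonnegative vectors

$$v\text{ passes }w\quad\text{if}\quad w_j=\|w\|_\infty\text{ and }v_j\le2\theta w_j\text{ for some }j.\tag{4.1}$$

Without pruning, the sequence $a_1e_1,\dots,a_Re_1,2\epsilon e_1$ therefore suffices.

With pruning, let $W$ consist of all vectors $w=(0,\dots,0,w_l,\dots,w_n)$, $1\le l\le n$, such that

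$$w_j\in\{a_{(j-1)R+1},\dots,a_{jR}\}\quad\text{for }j\ge l.$$

Then $|W|\ge R^n$. The first nonzero component $w_l$ is the largest, and $\theta w_l\ge2\epsilon$. List $W$ so that $w$ precedes $v$ when $w_j>v_j$ at the largest index $j$ where they differ. Then add $t_i$ to every component of the $i$-th vector, where $\epsilon\ge t_1>t_2>\dots>0$.

Suppose that $w$ precedes $v$ in $W$, and let $l$ and $j$ be as above. Since $w_j>0$, we have $j\ge l$.

- If $j=l$, then $v_l+\epsilon\le\theta w_l+\epsilon\le2\theta w_l$. By (4.1), the shifted $v$ passes the shifted $w$.
- If $j>l$, then $w-w_le_l$ belongs to $W$ and lies strictly between $w$ and $v$ in the list. After shifting, it is strictly smaller than $w$ in every component. Hence $w$ has been pruned before $v$ is tested.

Each shifted vector is thus acceptable in its turn. By (4.1), $2\epsilon e_1$ passes all of them and can be appended. The norm bounds hold for $\epsilon\le\frac14$. □

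**Theorem 4.3** *Let $n\ge2$, fix the parameters of Algorithm 2.1 and a radius rule satisfying (2.4), and let $\{b_k\}$ be nondecreasing with $b_0\ge4$. For every small $\epsilon$ there are $f\in C^\infty(\mathbb R^n)$ with $f(x_0)=0$ and matrices $H_k$ satisfying A3 such that Algorithm 2.1 with exact steps has*

$$K_\epsilon=\infty\qquad\text{or}\qquad\sum_{k<K_\epsilon}\frac1{b_k^2}\ge\frac{\epsilon^{-4}\Lambda_\epsilon}{\kappa}.$$

*Here $\kappa$ depends only on $n$ and $\gamma_g$. The function $f$ and each of its derivatives are bounded independently of $\epsilon$. If $b_k=4$ for all $k$, one may also require $H_k=\nabla^2f(x_k)$.*

**Proof.** Take $w^1,\dots,w^N$ from Lemma 4.2 and put $\bar g=-w^N=-2\epsilon e_1$. We construct a run in which every iteration is successful, the radius never decreases, and each $g_k$ is one of the vectors $-w^i$. The steps have the form

$$s_k=-\frac2{b_k}g_k+t_ke_n,\qquad t_k\ge\tfrac12\Delta_0.$$

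Let $\pi_k=-g_k^Ts_k$. Since $g_k$ has no positive component, $\pi_k\ge2\|g_k\|^2/b_k$. If $g_k=\bar g$, then $\pi_k=8\epsilon^2/b_k$. The matrix

$$B_k=\frac{g_kg_k^T}{\pi_k}+I-\frac{s_ks_k^T}{\|s_k\|^2}$$

is positive definite, and satisfies $B_ks_k=-g_k$ and $\|B_k\|\le\frac12b_k+1\le b_k-1$.

Let $c\le f_{\sup}$ be the objective value at the start of the current episode. We use three kinds of move.

*Descent.* Take $t_k=\frac12\Delta_0$ and $H_k=B_k$. The step is exact and $\delta_k=\frac12\pi_k$. For small $\epsilon$ we have $\|s_k\|\le\Delta_0\le\Delta_k$ and $\pi_k\le1$. Prescribe $f(x_k^+)=f(x_k)-\delta_k$ and $g(x_k^+)=\bar g$. This is a descent iteration with $\rho_k=1$, and the filter is unchanged.

*Jump to $w^i$*, used when $g_k=\bar g$. Take $t_k=\Delta_k$ and $H_k=B_k$. The step is exact and $\|s_k\|>\Delta_k$. Prescribe $f(x_k^+)=c$ and $g(x_k^+)=-w^i$. If $w^i$ is acceptable, this is a filter iteration, and the radius is unchanged.

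*Reset*, used when $g_k=\bar g$. Choose $t_k>0$ so that $\|s_k\|=\Delta_k$, and take $H_k=B_k-\lambda_kI$ with $\lambda_k=2\pi_k/\Delta_k^2$. For small $\epsilon$ we have $t_k\ge\frac12\Delta_0$ and $\lambda_k\le1$, so that $\beta_k\le b_k$. Since $s_k^TH_ks_k=-\pi_k$, the model is nonconvex. By (2.2), $s_k$ is the unique exact step, and $\delta_k=\frac32\pi_k=12\epsilon^2/b_k$. Prescribe $f(x_k^+)=f(x_k)-\delta_k$ and $g(x_k^+)=\bar g$. Then $\rho_k=1$ and the filter is reset.

An episode starts with an empty filter, gradient $\bar g$ and value $c$. For $i=1,\dots,N$, it descends until $f(x_k)\le c-1$ and then jumps to $w^i$. All these jumps are accepted, by Lemma 4.2. The last one restores the value $c$ and the gradient $\bar g$. A reset follows, at an iteration $\bar k$, and the next episode starts from

$$c'=c-12\epsilon^2/b_{\bar k}.$$

In each of the $N$ descents, the first move lowers $f$ by at most $\frac12$ and every other move by $4\epsilon^2/b_k$. A completed episode $\mathcal E$ therefore satisfies

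$$\sum_{k\in\mathcal E}\frac1{b_k}\ge\frac N{8\epsilon^2},\qquad\sum_{k\in\mathcal E}\frac1{b_k^2}\ge\frac N{8\epsilon^2b_{\bar k}}=\frac{N(c-c')}{96\,\epsilon^4}.\tag{4.2}$$

Start with $c=0$, and begin a new episode as long as $c\ge-1$. If the construction never ends, then $K_\epsilon=\infty$. Otherwise the differences $c-c'$ sum to more than one, and (4.2) gives the claimed bound. In that case we finish the run with one more descent move, prescribing gradient zero and Hessian $I$ at the final point.

All prescribed values lie in $[-3,0]$, and all gradients have norm at most one for small $\epsilon$. The last coordinate of $x_k$ increases by at least $\frac12\Delta_0$ at each iteration. Lemma 4.1 now provides $f$, where we prescribe the Hessians $H_k$ if $b_k\equiv4$ and zero otherwise. □

For $b_k\equiv4$ this gives at least $N/(6\epsilon^4)$ iterations, with exact Hessians and on functions whose Hessians are uniformly Lipschitz. For $b_k=4(k+1)^p$ with $0\le p<\frac12$, Theorems 3.4 and 4.3 give the exact order $(\epsilon^{-4}\Lambda_\epsilon)^{1/(1-2p)}$.

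If the construction is stopped just before its first reset, it is also a run of Algorithm 2.2. The first inequality in (4.2) then shows that (3.4) is sharp in the same sense.

### 4.2 Failure of convergence

The condition $\sum b_k^{-2}=\infty$ cannot be weakened even for a convex quadratic and bounded iterates.

**Theorem 4.4** *Let $\{b_k\}$ be nondecreasing with $b_0\ge4$ and $\sum b_k^{-2}<\infty$. Let $f(x)=\frac12x^2$ on $\mathbb R$ and $x_0\ne0$. For every radius rule satisfying (2.4), Algorithm 2.1 has a run that satisfies A3 and in which $|x_k|$ is bounded above and away from zero.*

**Proof.** An episode starts with an empty filter at a point of modulus $\xi>0$, and has three phases.

1. Take $H_k=b_k-1$ and minimize the model in the trust region. Then $\rho_k\ge1$, and $|x_k|$ is multiplied by a factor in $[1-1/(b_k-1),1)$. Repeat until $|x_k|\le\frac12\xi$ and $b_k\ge4/\eta_1$.
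2. Take $H_k=|x_k|/(|x_k|+\xi)$ and the unconstrained minimizer of the model. Then $|x_k^+|=\xi$ and $\rho_k<0$. The ceiling is respected and the filter is empty, so this is a filter iteration.
3. Take $H_k=1-b_k$ and minimize the model in the trust region, until some iteration $\bar k$ is successful. This iteration resets the filter.

Since $b_k\to\infty$, the conclusion is immediate if the first or third phase never ends. Suppose then that there are infinitely many episodes.

Each step of the first phase lowers $\log|x_k|$ by at most $1/(b_k-2)\le2/b_k$. Hence $\sum1/b_k\ge\frac12\log2>\frac13$ over that phase. It follows that $1/b_{\bar k}\le3\sum_{k\in\mathcal E}b_k^{-2}$ for each episode $\mathcal E$, and so $\sum_{\bar k}1/b_{\bar k}<\infty$.

At the reset,

$$\eta_1\le\rho_{\bar k}=\frac{\xi-\frac12\Delta_{\bar k}}{\xi+\frac12(b_{\bar k}-1)\Delta_{\bar k}},$$

which gives $\Delta_{\bar k}\le2\xi/(\eta_1b_{\bar k})\le\frac12\xi$. The next episode thus starts at a modulus between $\xi(1-2/(\eta_1b_{\bar k}))$ and $\xi$. Consequently $\xi$ decreases to a positive limit. In every episode after the first, $\frac13\xi\le|x_k|\le\xi$, which completes the proof. □

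The matrices in this proof are chosen by an adversary. We now let a standard formula generate them. The safeguarded symmetric rank-one (SR1) update is

$$H_{k+1}=H_k+\frac{r_kr_k^T}{r_k^Ts_k}\quad\text{if}\quad0<\|r_k\|^2\le\kappa_1|r_k^Ts_k|\ \text{ and }\ |r_k^Ts_k|\ge\kappa_2\|r_k\|\|s_k\|,\tag{4.3}$$

with $H_{k+1}=H_k$ otherwise. As in [1], it is attempted after rejected steps as well as accepted ones.

The first safeguard gives $\|H_k\|\le\|H_0\|+\kappa_1k$. Under A1 and A2, we therefore have $\inf_k\|g_k\|=0$ for the monotone method [13, 16] and for Algorithm 2.2.

**Theorem 4.5** *Let $\kappa_1\ge5$ and $0\le\kappa_2\le\frac25$. Consider Algorithm 2.1 with exact steps, the update (4.3), and a rule (2.4) that halves the radius when $\rho_k<\eta_1$ and doubles it when $\rho_k\ge\eta_2$. There are a function $f\in C^\infty(\mathbb R^2)$, bounded together with each of its derivatives, and initial data $x_0$, $\Delta_0$ and $H_0\succ0$, such that $\|g_k\|\ge\frac14$ for all $k$. The iterates of this run are unbounded.*

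**Proof.** Fix an irrational $q>8$ and set $\Delta_0=q$. All radii will lie in $[\frac12q,16q]$, and every iterate will have gradient $ae_1$ with $a\in\{1,\frac14\}$. Define

$$G_\ell(\mu)=\begin{pmatrix}\mu&3\\3&(9+3/\ell)/\mu\end{pmatrix}\quad(\ell=2,3),\qquad G_*(\mu)=\begin{pmatrix}\mu&3\\3&0\end{pmatrix}.$$

We take $H_0=G_2(\mu_0)$ with $\mu_0$ large. Below, $\mu\ge\mu_0$, and the constants implied by $O(\cdot)$ do not depend on $k$, $\mu$ or $\mu_0$.

*The steps.* The matrix $G_\ell(\mu)$ is positive definite, and its Newton step is

$$s=a\ell\,e_2+O(1/\mu),\qquad\text{with }\delta_k=O(1/\mu).\tag{4.4}$$

This step lies inside the trust region, so it is exact whether or not the bound is imposed.

Next let $H$ have entries $H_{11}\ge\mu-2$, $H_{12}\in\{1,3\}$ and $H_{22}\le0$. It is indefinite, so $\lambda>0$ and $\|s\|=\Delta_k$ in (2.2). A null vector of $H+\lambda I$ would be orthogonal to $ae_1$, which $H_{12}\ne0$ excludes. Hence $H+\lambda I\succ0$, and the exact step $s=(u,v)^T$ is unique. It satisfies

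$$v=\frac{aH_{12}}{\det(H+\lambda I)}>0,\qquad u=-\frac{a+H_{12}v}{H_{11}+\lambda}=O(1/\mu).$$

This boundary step is therefore

$$s=\Delta_ke_2+O(1/\mu).\tag{4.5}$$

For $H=G_*(\mu)$ we also have $\lambda=-3u/v=O(1/\mu)$ and $\delta_k=O(1/\mu)$.

*Successful iterations leave the matrix unchanged.* They will use one of $G_2,G_3,G_*$ and have $g(x_k^+)=a'e_1$ with $a'\in\{1,\frac14\}$. Then $r_k=a'e_1+\lambda s_k$ with $\lambda=O(1/\mu)$, where $\lambda=0$ for a Newton step. Thus $\|r_k\|\ge\frac18$ and $r_k^Ts_k=O(1/\mu)$, and the update is skipped.

*Three unsuccessful iterations increase $\mu$.* We can pass from any of $G_2(\mu),G_3(\mu),G_*(\mu)$ to any of $G_2(\mu+2),G_3(\mu+2),G_*(\mu+2)$ by the following *conversion*. Let $h$ and $h'$ be the $(2,2)$ entries of the initial and final matrices. The difference of the two matrices is $C_1+C_2+C_3$, where

$$C_1=-2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&0\\0&1+h'-h\end{pmatrix},\qquad C_3=\begin{pmatrix}4&2\\2&1\end{pmatrix}.$$

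At the $i$-th iteration of the conversion, prescribe

$$f(x_k^+)=f(x_k),\qquad g(x_k^+)=g_k+(H_k+C_i)s_k.$$

Then $r_k=C_is_k$. Since $C_i$ has rank one, the SR1 correction is exactly $C_i$. Both intermediate matrices are covered by (4.5), so the prescribed gradients are $O(1)$.

The safeguards allow all three updates. Indeed, $\|r_k\|^2/|r_k^Ts_k|=\|C_i\|\le5$, while $|r_k^Ts_k|/(\|r_k\|\|s_k\|)$ equals $1/\sqrt2$, $1$ and $1/\sqrt5$ respectively, up to $O(1/\mu)$.

Each of these iterations has $\rho_k=0$ and halves the radius. It is unsuccessful if its model is nonconvex. The only other case is a first iteration with matrix $G_\ell$, where $g(x_k^+)=-2a\ell(1,1)^T+O(1/\mu)$. This vector does not pass $ae_1$. That iteration is thus also unsuccessful, provided that the current gradient $ae_1$ is in the filter.

*The run.* By a *descent* we mean an iteration with $f(x_k^+)=f(x_k)-\delta_k$ and $g(x_k^+)=e_1$. It doubles the radius. The run consists of cycles $j=1,2,\dots$, each starting with an empty filter, gradient $e_1$, radius $q$ and some value $c\le f_{\sup}$. Cycle $j$ consists of the following blocks.

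| block | matrix | successful iterations |
|---|---|---|
| one opening block | $G_2$ or $G_3$ | a filter iteration with $f(x_k^+)=c$ and $g(x_k^+)=e_1$, then four descents |
| $j$ middle blocks | $G_2$ or $G_3$ | three descents |
| one closing block | $G_2$ or $G_3$ | four descents, then a filter iteration with $f(x_k^+)=c$ and $g(x_k^+)=\frac14e_1$ |
| one reset block | $G_*$ | three descents, each of which is a reset |

Each block ends with a conversion to the matrix of the next block. Throughout the run, the convex blocks use $G_2$ and $G_3$ alternately.

The first filter iteration is accepted because the filter is empty, and the second because $\frac14\le1-\gamma_g$. Both have $\rho_k\le0$ and halve the radius. In every block, the successful iterations therefore take the radius from $q$ to $8q$, and the conversion returns it to $q$. At each conversion from a convex model the current gradient is in the filter, as required.

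In cycle $j$ we have $\mu\ge\mu_0+(j-1)^2$. The objective therefore falls at most $O(1/j)$ below $c$ during the cycle. The value $c$ itself changes only through the three descents of the reset block, that is by $O(1/j^2)$. Hence all prescribed values and gradients are bounded.

*Separation of the trial points.* Give $x_0$ the label $(I,J)=(0,0)$. Obtain the label of $x_k^+$ from that of $x_k$ by adding $\Delta_k/q$ to $I$ for a step (4.5), or $a\ell$ to $J$ for a step (4.4). The labels lie in $\mathbb Z\times\frac14\mathbb Z$, and we claim that they are distinct.

Accepted Newton steps have $a=1$ and increase $J$ by $\ell$. Let $(I,J)$ be the label of the last iterate of a convex block with parameter $\ell$. The next convex block has parameter $\ell'=5-\ell$ and visits the rows $J+\ell',J+2\ell',J+3\ell',\dots$. The rejected Newton point lies in row $J+a\ell$, which is strictly between $J$ and $J+3\ell'$ and is not one of those rows. It is therefore alone in its row.

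The boundary trial points generated between these two blocks lie in row $J$. Their first labels are $I+4$ and $I+2$, followed by $I+1$, $I+3$, $I+7$, $I+15$, $I+11$ and $I+9$ if a reset block intervenes. This proves the claim.

Every step has second component in $(0,8q]$, and this component is at least one for a successful step. At least one of any four consecutive iterations is successful. Hence there is an integer $T$, depending only on $q$, such that points generated more than $T$ iterations apart are at distance at least one.

For any other pair, including pairs that contain $x_0$, (4.4) and (4.5) show that the second coordinates differ by $I'q+J'+O(1/\mu_0)$, where $(I',J')$ is the difference of the labels. This difference is nonzero and belongs to a finite subset of $\mathbb Z\times\frac14\mathbb Z$ that does not depend on $\mu_0$. Since $q$ is irrational, all the points are uniformly separated when $\mu_0$ is large.

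Lemma 4.1, with zero Hessian data, now provides $f$. □

## 5 Conclusion

For functions bounded below with Lipschitz gradient, in fixed dimension $n\ge2$, the reset in the algorithm of [10] raises the worst-case exponent from 2 to 4. It also lowers the largest admissible growth exponent of the model Hessians from $1$ to $\frac12$. The PSB update stays within this limit, while the safeguarded SR1 update need not. Removing dominated entries has a separate cost, of order $\log^{n-1}(1/\epsilon)$. The loss caused by the reset disappears if the filter is emptied only at a record value of the objective, which requires storing one more scalar.

These are worst-case results, and they do not contradict the good performance reported in [10]. We have not optimized the dependence of the constants on $n$. Theorems 4.3 and 4.5 concern exact steps rather than the truncated Lanczos steps of that implementation, and the region visited in Theorem 4.3 grows as $\epsilon$ decreases. We do not know whether the SR1 failure can occur with bounded iterates, or when updates are made only after accepted steps.
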